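# Martingale Characterizations for Continuous-Time q-Learning with Anticipating Behavior Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia and Zhou characterize the value function and the q-function of a policy by a martingale condition, assuming that actions are sampled with random numbers independent of the environmental noise. We remove this assumption. The agent who generates the data may act on unrecorded information, up to the entire future of the Brownian motion, provided that she does not foresee her next decision time. Under a coverage condition on the observed data, the martingale condition still implies that a candidate pair is correct, and a "first-visit" version of it is necessary and sufficient. For feedback policies with a hidden argument, two decisions per episode suffice when the volatility is uncontrolled and the action set is compact, while one does not. When the volatility is controlled, no bounded number suffices. Under local regularity conditions, the first-visit temporal difference on one uniform grid estimates the residual of a candidate at a rate that is optimal even for unconfounded data.

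**Keywords:** continuous-time reinforcement learning, q-function, martingale, off-policy learning, hidden confounding

## 1 Introduction

Jia and Zhou (2023) develop q-learning for the controlled diffusion

$$\mathrm dX_s=b(s,X_s,a_s)\,\mathrm ds+\sigma(s,X_s,a_s)\,\mathrm dW_s,\qquad s\in[t,T],\quad X_t=x, \tag{1}$$

with running reward $r$, terminal reward $h$, discount rate $\beta$ and temperature $\gamma$. Their central result, in corrected form, is Theorem 7 of their erratum (henceforth "the Erratum"). Actions are drawn from a behavior policy at the points of a time grid and held in between. A candidate pair $(\hat J,\hat q)$ is tested through the process

$$M_s=e^{-\beta s}\hat J(s,X_s)+\int_t^s e^{-\beta u}\,(r-\hat q)(u,X_u,a_u)\,\mathrm du. \tag{2}$$

Subject to a terminal condition and a normalization, the pair consists of the value function and the q-function of the target policy exactly when $M$ is a martingale for every $(t,x)$ and every grid. The theorem requires each action to be generated from the current state and a random number independent of $W$.

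### 1.1 Confounding Issue with Off-Policy Data

Off-policy data are often produced by someone, such as a trader or a physician, who knows more than the record shows. Her actions are then correlated with future increments of $W$, and $M$ acquires a drift even for the correct pair. In discrete time, such confounding destroys identification in general (Kausik et al., 2022, Theorem 1). The usual remedies need additional observed variables, such as mediators (Shi et al., 2022) or instruments (Xu et al., 2022). Pennig et al. (2026) study instruments in continuous time.

The martingale characterization has been extended to jump diffusions (Gao et al., 2024) and to mean-field control with common noise (Ren et al., 2026). Asero et al. (2026) remove the smoothness of the value function when the volatility is uncontrolled and elliptic. All these works keep the sampling independent of the noise. We keep smoothness and remove independence, without requiring any additional observed variable.

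- Theorem 1 gives the martingale characterization for history-dependent and anticipating behavior. The volatility may be controlled and degenerate. The identification statements in Theorem 7 of the Erratum are a special case.
- Theorems 2 and 3 determine how many decisions per episode are needed. Theorem 3 also shows that the agent must not foresee her next decision time.
- Theorem 4 is a finite-sample version on one uniform grid, with a matching lower bound.

Two ideas are borrowed from panel data analysis. Chernozhukov et al. (2013) use the first occurrence of a treatment to bound average effects in dynamic panels, under a time-homogeneity assumption. The comparison of two actions of the same agent in Theorem 2 is a version of the fixed-effects argument discussed there. In our setting no time homogeneity is needed, because many decisions can be made before the state has moved appreciably. The counterexamples use two classical tools, Doob's transform and moment matching.

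### 1.2 Anticipating Discretely Sampled Processes

We keep Assumption 1 of Jia and Zhou (2023). The state lies in $\mathbb R^d$ and the action in $\mathcal A\subset\mathbb R^m$. The functions $b,\sigma,r,h$ are continuous, and $r,h$ have polynomial growth. The coefficients $b,\sigma$ are Lipschitz and of linear growth in $x$, uniformly in $(t,a)$.

The target policy $\pi$ is admissible in the sense of their Definition 1. Its value function $J$ is the expected discounted reward of the exploratory diffusion, which has drift $\int b\,\pi\,\mathrm da$, covariance $\int\sigma\sigma^\top\pi\,\mathrm da$, running reward $\int(r-\gamma\log\pi)\pi\,\mathrm da$ and terminal reward $h$. Its q-function is $q=\mathcal L^aJ-\beta J+r$, where

$$\mathcal L^a=\partial_t+b\cdot\partial_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_x^2).$$

A *candidate* consists of $\hat J\in C^{1,2}([0,T)\times\mathbb R^d)\cap C([0,T]\times\mathbb R^d)$ with polynomial growth and a continuous $\hat q$ on $[0,T]\times\mathbb R^d\times\mathcal A$, such that

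$$\hat J(T,\cdot)=h,\qquad \int_{\mathcal A}\big[\hat q(t,x,a)-\gamma\log\pi(a|t,x)\big]\pi(a|t,x)\,\mathrm da=0. \tag{3}$$

It is *correct* if $\hat J=J$ and $\hat q=q$ for $t<T$. Its *residual* is $f=\mathcal L^a\hat J-\beta\hat J+r-\hat q$. As in the Erratum,

$$(\hat J,\hat q)\text{ is correct}\iff f\equiv0\text{ on }[0,T)\times\mathbb R^d\times\mathcal A. \tag{4}$$

Indeed, integrating $f=0$ against $\pi$ and using (3) gives the Feynman–Kac equation of $\pi$. Itô's formula, localization and polynomial growth then give $\hat J=J$, and hence $\hat q=q$. The converse is the definition of $q$.

Let $W$ be a Brownian motion in its own filtration on a complete space $(\Omega,\mathcal F,\mathbb P)$. A *behavior rule* assigns an $\mathcal A$-valued random variable $a_i$ to each initial state $x$ and each sequence $t=s_0<\dots<s_i<T$. On a grid $\{t=s_0<\dots<s_K=T\}$, which we say has $K$ *decisions*, the action $a_i$ is held on $[s_i,s_{i+1})$. Thus $a_i$ does not depend on the later grid points. No Markov or independence property is required.

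To give (1) a meaning, we assume one of the following two conditions.

**(H1)** There are $C>0$ and $\varrho\in(0,1]$ such that $|\varphi(t,x,a)-\varphi(t,x,a')|\le C(1+|x|)|a-a'|^\varrho$ for $\varphi\in\{b,\sigma\}$. The actions are arbitrary random variables.

**(H2)** There is a filtration $\{\mathcal H_s\}$, satisfying the usual conditions, in which $W_s=\widetilde W_s+\int_0^s\alpha_u\,\mathrm du$. Here $\widetilde W$ is a Brownian motion and $\alpha$ is progressively measurable with $\mathbb E\int_0^T|\alpha_u|\,\mathrm du<\infty$. Each $a_i$ is $\mathcal H_{s_i}$-measurable.

Condition (H1) allows perfect foresight of $W$. Condition (H2) is the standard model of an insider (see Ankirchner et al., 2006) and adds no assumption on $b,\sigma$. For example, an agent who knows $W_T$ has $\alpha_s=(W_T-W_s)/(T-s)$.

Let $\Phi^{s,y,a}_u$, $u\ge s$, solve (1) from $(s,y)$ with the constant action $a$. Under (H1), the usual moment estimates and Kolmogorov's criterion give a version that is jointly continuous in $(s,u,y,a)$; see Kunita (1990). We then define the state by substitution:

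$$X_u=\Phi_u^{s_i,X_{s_i},a_i},\qquad u\in[s_i,s_{i+1}].$$

Under (H2), we solve (1) as an Itô equation in $\{\mathcal H_s\}$. We also write $\Phi^{S,y,a'}$ when $S$ is a stopping time and $(y,a')$ is $\mathcal H_S$-measurable. For deterministic data this is the ordinary diffusion, since the stochastic integrals in the two filtrations are limits of the same Riemann sums.

The learner sees the *episode* $(X_s,a_s,r(s,X_s,a_s))_{t\le s\le T}$. We call its natural filtration the *observed filtration*. The next condition replaces full support of the behavior policy, and it involves only the laws of episodes.

**Definition 1** *A behavior rule is* covering *if, for every $(t,x,a)\in[0,T)\times\mathbb R^d\times\mathcal A$ and $\delta>0$, there are times $t=s_0<\dots<s_N<(t+\delta)\wedge T$ such that, starting from $(t,x)$,*

$$\mathbb P\big(|X_{s_i}-x|\vee|a_i-a|<\delta\ \text{ for some }i\le N\big)>1-\delta. \tag{5}$$

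The main example is a *hidden policy*. Let $U$ be an unobserved random element, dependent on $W$ in any way. It may be a whole signal process, or $W$ itself. Let $\mu(\cdot|t,x,u)$ be a jointly measurable family of densities with support $\mathcal A$, continuous in $(t,x)$ in $L^1(\mathrm da)$ for each $u$. The action $a_i$ is drawn from $\mu(\cdot|s_i,X_{s_i},U)$ using a random number $\xi_i$, where the $\xi_i$ are i.i.d. and independent of $(U,W)$.

The Erratum treats the case of a constant $U$. There (H2) holds with $\alpha=0$ and all the $\xi_i$ included in $\mathcal H_0$.

**Lemma 1** *Consider a hidden policy, fix $N$, and let $s_i=t+i\varepsilon$. As $\varepsilon\downarrow0$, $X_{s_i}\to x$ in probability for $i\le N$. Moreover, the law of $(U,W,a_0,\dots,a_N)$ converges in total variation to that of $(U,W,a'_0,\dots,a'_N)$, where, given $(U,W)$, the $a_i'$ are i.i.d. with density $\mu(\cdot|t,x,U)$. In particular, every hidden policy is covering.*

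**Proof** The variable $X_{s_i}$ is a measurable function of $(W,a_0,\dots,a_{i-1})$; under (H2) this follows from Euler approximation. So $a_i$ has conditional density $\mu(\cdot|s_i,X_{s_i},U)$ given $(U,W,a_0,\dots,a_{i-1})$.

We argue by induction on $i$. If $X_{s_i}\to x$ in probability, bounded convergence gives

$$\mathbb E\,\|\mu(\cdot|s_i,X_{s_i},U)-\mu(\cdot|t,x,U)\|_{L^1}\to0.$$

This extends the convergence in total variation to $a_i$, and makes the laws of $a_i$ asymptotically tight. Then $X_{s_{i+1}}\to x$ in probability. Under (H1) this follows from the continuity of $\Phi$. Under (H2) it follows because $b,\sigma$ are bounded near $x$ uniformly in the action.

Finally, let $\ell=\int_{|a'-a|<\delta}\mu(a'|t,x,U)\,\mathrm da'$, which is positive. As $\varepsilon\downarrow0$, the probability in (5) tends to $1-\mathbb E(1-\ell)^{N+1}$. This exceeds $1-\delta$ for large $N$. ■

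**Lemma 2** *Let $(S_\delta,x_\delta,a_\delta)$ be random, with $S_\delta\in[t,T]$ and $|S_\delta-t|\vee|x_\delta-x|\vee|a_\delta-a|\le\delta$. Under (H2), suppose also that $S_\delta$ is a stopping time and $(x_\delta,a_\delta)$ is $\mathcal H_{S_\delta}$-measurable. Then, as $\delta\downarrow0$,*

$$\sup_{S_\delta\le s\le T}\big|\Phi_s^{S_\delta,x_\delta,a_\delta}-\Phi_s^{t,x,a}\big|\to0\quad\text{in probability}.$$

**Proof** Under (H1) this is the continuity of $\Phi$. Under (H2), write $\Phi=\Phi^{t,x,a}$ and let $D$ be the difference of the two solutions. Then $D$ is the sum of

$$e_s=x_\delta-\Phi_{S_\delta}+\int_{S_\delta}^s[b(u,\Phi_u,a_\delta)-b(u,\Phi_u,a)]\,\mathrm du+\int_{S_\delta}^s[\sigma(u,\Phi_u,a_\delta)-\sigma(u,\Phi_u,a)]\,\mathrm dW_u$$

and of integrals in $\mathrm du$ and $\mathrm dW_u$ whose integrands are bounded by $C|D_u|$. By dominated convergence for stochastic integrals, $\sup_s|e_s|\to0$ in probability.

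Fix $\eta,R>0$ and work on $\{|e_{S_\delta}|<\eta\}$. Stop when $|e|$ reaches $\eta$ or the clock $s+\int_0^s|\alpha_u|\,\mathrm du$ reaches $R$. Doob's inequality and Gronwall's lemma in this clock bound the second moment of the stopped $\sup|D|$ by $C_R\eta^2$. Let $\delta\downarrow0$, then $\eta\downarrow0$, then $R\uparrow\infty$. ■

## 2 Martingale Characterizations for q-Learning with Anticipating Behavior

Selecting the episodes in which a given action is taken also selects the hidden information, and so distorts the law of $W$. Under a covering rule, however, nearly every episode takes approximately that action within a short time. Pooling these first visits therefore discards almost nothing.

Fix $(t,x,a)$ and $\delta$, and choose times as in Definition 1. Let $\tau$ be the first $i\le N$ with $|X_{s_i}-x|\vee|a_i-a|<\delta$, and let $\tau=\infty$ if there is none. Let $M^i$ be the process (2) on the grid $\mathscr G_i=\{s_0,\dots,s_i,T\}$. The *first-visit process* is

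$$Y^\delta_s=\sum_{i=0}^N\mathbb 1_{\{\tau=i\}}\big(M^i_{s\vee s_i}-M^i_{s_i}\big),\qquad s\in[t,T]. \tag{6}$$

The events $\{\tau=i\}$ are disjoint, and the $i$-th one is observed at time $s_i$ on $\mathscr G_i$. Hence the law of $Y^\delta$ is determined by the laws of episodes on deterministic grids. The learner needs to know neither the environment nor the behavior rule.

Our main result characterizes the value function and the q-function jointly.

**Theorem 1** *Assume (H1) or (H2). Let a covering behavior rule and a candidate $(\hat J,\hat q)$ be given. Then*

*(i) For every $(t,x,a)$ with $t<T$, the process $Y^\delta$ converges uniformly in probability, as $\delta\downarrow0$, to a continuous process $Y^{t,x,a}$. The candidate is correct if and only if every $Y^{t,x,a}$ is a local martingale in its own filtration.*

*(ii) If, for every $(t,x)$ and every grid, $M$ is a local martingale in the observed filtration, then the candidate is correct.*

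**Proof**

(i) Set $(S_\delta,x_\delta,a_\delta)=(s_\tau,X_{s_\tau},a_\tau)$ on $\{\tau\le N\}$, and $(s_N,x,a)$ otherwise. This triple satisfies the assumptions of Lemma 2. On $\{\tau=i\}$, the state on $\mathscr G_i$ equals $\Phi^{S_\delta,x_\delta,a_\delta}$ after time $s_i$. Also, $\mathbb P(\tau=\infty)<\delta$. Lemma 2 and the continuity of $\hat J,r,\hat q$ therefore give the convergence, with limit

$$Y_s^{t,x,a}=e^{-\beta s}\hat J(s,\Phi^{t,x,a}_s)-e^{-\beta t}\hat J(t,x)+\int_t^se^{-\beta u}(r-\hat q)(u,\Phi^{t,x,a}_u,a)\,\mathrm du. \tag{7}$$

We drop the superscripts. The limit depends on $W$ alone, so Itô's formula applies in the filtration of $W$. For $s<T$,

$$Y_s=\int_t^se^{-\beta u}f(u,\Phi_u,a)\,\mathrm du+\int_t^se^{-\beta u}\,\partial_x\hat J(u,\Phi_u)^\top\sigma(u,\Phi_u,a)\,\mathrm dW_u. \tag{8}$$

If the candidate is correct, then $f\equiv0$. For every $c>0$, the process $Y$ stopped when $|Y|$ reaches $c$ is then a bounded martingale, up to and including $T$ by continuity. So $Y$ is a local martingale in its own filtration.

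For the converse, let $\zeta_\Delta$ be any random variables with $|\zeta_\Delta|\le1$ and $\zeta_\Delta=Y_{t+\Delta}$ on $\{\sup_{s\le t+\Delta}|Y_s|<1\}$. We claim that

$$\mathbb E\,\zeta_\Delta=\Delta\,e^{-\beta t}f(t,x,a)+o(\Delta). \tag{9}$$

Let $\rho=\inf\{s\ge t:|\Phi_s-x|\ge c\}\wedge(t+c)$. By (7), we can choose $c\in(0,T-t)$ so small that $|Y|<1$ on $[t,\rho]$. A fourth-moment bound gives $\mathbb P(\rho<t+\Delta)=O(\Delta^2)$. Hence, by (8),

$$\mathbb E\,\zeta_\Delta=\mathbb E\,Y_{(t+\Delta)\wedge\rho}+O(\Delta^2)=\mathbb E\int_t^{(t+\Delta)\wedge\rho}e^{-\beta u}f(u,\Phi_u,a)\,\mathrm du+O(\Delta^2),$$

and (9) follows by bounded convergence.

Now suppose that $Y$ is a local martingale in its own filtration. Take for $\zeta_\Delta$ the value at $t+\Delta$ of $Y$ stopped when $|Y|$ reaches $1$. Then $\mathbb E\,\zeta_\Delta=0$, so (9) gives $f(t,x,a)=0$. We conclude by (4).

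(ii) Let $\mathcal M$ be the set of laws on $C([t,T])$ under which the coordinate process starts at zero and is a local martingale. Membership means that the process starts at zero and, stopped on leaving $(-c,c)$, is a martingale for every $c>0$. These conditions are linear in the law, so $\mathcal M$ is convex. It is also weakly closed, because a limit in law of continuous local martingales starting at zero is a local martingale in its own filtration (Jacod and Shiryaev, 2003, Corollary IX.1.19).

The event $\{\tau=i\}$ is observed at time $s_i$ on $\mathscr G_i$. So the hypothesis implies that the conditional law of $Y^\delta$ given $\{\tau=i\}$ lies in $\mathcal M$. On $\{\tau=\infty\}$ we have $Y^\delta\equiv0$. By convexity the law of $Y^\delta$ lies in $\mathcal M$, and by closedness so does the law of $Y^{t,x,a}$. Now apply (i). ■

Part (ii) says that confounding cannot make the original test accept a wrong pair. It can make that test reject the correct pair, as Theorem 3-(i) will show, and part (i) repairs this.

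The constraints (3) enter the proof only through (4). Taking $\hat J=J$ and dropping the normalization therefore extends Theorem 6 of the Erratum in the same way. Taking $\pi=\exp(\hat q/\gamma)$, when this is an admissible policy, extends its Theorem 9. In that case a correct pair makes $\pi$ a fixed point of policy improvement, and hence optimal (Jia and Zhou, 2023, Theorem 2).

The next result shows that two decisions are enough when only the drift is controlled. Write $\kappa(z)=(z\wedge1)\vee(-1)$. For $\psi\in C(\mathcal A)$, define

$$D_1(t,x)=\lim_{\Delta\downarrow0}\frac1\Delta\,\mathbb E\,\kappa(M_{t+\Delta}-M_t)\quad\text{on the grid }\{t,T\},$$

$$D_2(t,x,\psi)=\lim_{\Delta\downarrow0}\lim_{\varepsilon\downarrow0}\frac1\Delta\,\mathbb E\big[(\psi(a_1)-\psi(a_0))\,\kappa(M_{t+\Delta}-M_{t+\varepsilon})\big]\quad\text{on the grids }\{t,t+\varepsilon,T\}.$$

**Theorem 2** *Assume (H1), that $\mathcal A$ is compact, and that $\sigma$ does not depend on the action. Let a hidden policy and a candidate be given. Then*

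*(i) Both limits exist. The candidate is correct if and only if they vanish for all $t<T$, $x$ and $\psi$.*

*(ii) If $M$ is a local martingale in the observed filtration for every $(t,x)$ and every grid with at most two decisions, then the candidate is correct.*

**Proof**

(i) Fix $(t,x)$ and $a^\circ\in\mathcal A$. Write $\Phi^a=\Phi^{t,x,a}$ and $f(a)=f(t,x,a)$. Let $Y^a$ be given by (7), which is continuous in $a$. Put

$$I^a_s=\Phi^a_s-x-\int_t^sb(u,\Phi^a_u,a)\,\mathrm du,$$

which is a version of $\int_t^s\sigma(u,\Phi_u^a)\,\mathrm dW_u$. Suprema over $s$ below are taken on $[t,t+\Delta]$.

Since $\sigma$ does not depend on the action, the Burkholder–Davis–Gundy inequality and Gronwall's lemma give, for $p\ge2$,

$$\big\|\sup_s|\Phi^a_s-\Phi^{a'}_s|\big\|_p\le C\Delta|a-a'|^\varrho,\qquad \big\|\sup_s|I^a_s-I^{a'}_s|\big\|_p\le C\Delta^{3/2}|a-a'|^\varrho.$$

Take $p\ge8$ with $\varrho p>m$. The chaining inequality behind Kolmogorov's criterion yields

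$$\big\|\sup_{a,s}|\Phi^a_s-x|\big\|_p\le C\Delta^{1/2},\qquad\big\|\sup_{a,s}|I^a_s-I^{a^\circ}_s|\big\|_p\le C\Delta^{3/2}.$$

Let $E_\Delta$ be the event that these two suprema are at most $\Delta^{1/4}$ and $\Delta^{5/4}$, respectively. By Markov's inequality, $\mathbb P(E_\Delta^c)=O(\Delta^2)$. On $E_\Delta$ and for small $\Delta$, we have $\sup_{a,s}|Y^a_s|\le1/2$ and

$$\Phi^a_{t+\Delta}-\Phi^{a^\circ}_{t+\Delta}=\Delta\,[b(t,x,a)-b(t,x,a^\circ)]+o(\Delta).$$

The remainder has a deterministic bound that is uniform in $a$. Insert this in (7) and apply the mean value theorem to $\hat J(t+\Delta,\cdot)$. The second-order terms cancel in $f(a)-f(a^\circ)$, so we obtain

$$\mathbb E\sup_a\Big|\kappa(Y^a_{t+\Delta})-\kappa(Y^{a^\circ}_{t+\Delta})-\Delta e^{-\beta t}\big(f(a)-f(a^\circ)\big)\Big|=o(\Delta). \tag{10}$$

Because the supremum is inside the expectation, any random action may be substituted for $a$.

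On the grid $\{t,T\}$ we have $M_s-M_t=Y_s^{a_0}$. Combining (10) with (9) at $a^\circ$ gives

$$D_1(t,x)=e^{-\beta t}\,\mathbb Ef(a_0).$$

On the grid $\{t,t+\varepsilon,T\}$, the continuity of $\Phi$ and the compactness of $\mathcal A$ give

$$\sup_{t+\varepsilon\le s\le t+\Delta}|M_s-M_{t+\varepsilon}-Y^{a_1}_s|\to0\quad\text{a.s. as }\varepsilon\downarrow0. \tag{11}$$

By Lemma 1, the expectation in the definition of $D_2$ therefore tends to $\mathbb E[(\psi(a_1')-\psi(a_0'))\,\kappa(Y^{a_1'}_{t+\Delta})]$. The first factor has conditional mean zero given $(U,W)$. So we may subtract from the second factor the quantity $\kappa(Y^{a^\circ}_{t+\Delta})-\Delta e^{-\beta t}f(a^\circ)$, which depends only on $W$. Then (10) gives

$$D_2(t,x,\psi)=e^{-\beta t}\,\mathbb E\big[(\psi(a'_1)-\psi(a'_0))f(a_1')\big]=e^{-\beta t}\,\mathbb E\operatorname{Cov}\big(\psi(a_0'),f(a_0')\,\big|\,U\big).$$

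Both limits vanish if $f\equiv0$. Conversely, suppose that they vanish. The choice $\psi=f(t,x,\cdot)$ gives $\operatorname{Var}(f(a_0')\,|\,U)=0$ almost surely. By continuity and full support, $f(t,x,\cdot)$ is constant on $\mathcal A$. The constant is zero because $D_1(t,x)=0$.

(ii) In the definitions of $D_1$ and $D_2$, replace the clipped increment of $M$ by the increment stopped when its modulus reaches $1$. The expectations are then zero, since $a_0$ and $a_1$ are observed by time $t+\varepsilon$. The replacement matters only when the modulus reaches $1$ by time $t+\Delta$. For $D_1$ this event is contained in $E_\Delta^c$. For $D_2$, by (11), its probability has upper limit at most $\mathbb P(E_\Delta^c)$ as $\varepsilon\downarrow0$. Since $\mathbb P(E_\Delta^c)=O(\Delta^2)$, we get $D_1=D_2=0$, and (i) applies. ■

## 3 Sharpness of the Characterizations

The following theorem rules out every test based on episodes, whether or not it is of martingale type.

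**Theorem 3** *Let $d=1$, $\mathcal A=[-1,1]$, $r=0$, $h(x)=x$ and $\beta=0$. In each case below there are two environments satisfying (H1), each with its own behavior, and one target policy with the following property. The two q-functions differ, but from every $(t,x)$ the episodes have the same law on the stated grids.*

*(i) The volatility is $\sigma\equiv1$, the behaviors are hidden policies, and the grid is $\{t,T\}$. Moreover, in the first environment an incorrect candidate makes $M$ a martingale in the observed filtration on all these grids, while the correct candidate does not.*

*(ii) The volatility is $\sigma\equiv1$, condition (5) holds, and the grid is arbitrary, but $a_i$ is allowed to depend on $s_{i+1}$.*

*(iii) The volatility depends on the action and satisfies $\sigma\sigma^\top\ge1$, the behaviors are hidden policies, and the grid has at most $N$ decisions, where $N$ is any prescribed integer.*

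**Proof**

(i) Put

$$\nu(a|t,x)=\tfrac12+\tfrac a4\,e^{-(T-t)/2}\sin x.$$

This is an admissible policy, and $\partial_t\nu+\frac12\partial_x^2\nu=0$. The first environment has $b=0$ and the hidden policy $\mu(a|t,x,W)=\nu(a|T,x+W_T-W_t)$. The second has the bounded smooth drift $b=\partial_x\log\nu$ and the ordinary behavior policy $\nu$.

We compute the density of $(a_0,X)$ with respect to the product of Lebesgue measure and Wiener measure started at $(t,x)$. In the first environment it is $\nu(a|T,X_T)$. In the second, Girsanov's theorem and Itô's formula give

$$\nu(a|t,x)\cdot\frac{\nu(a|T,X_T)}{\nu(a|t,x)}=\nu(a|T,X_T).$$

So the two laws agree.

Take the target policy $\pi=\nu$. The averaged drift is zero in both environments, because $\int\partial_x\nu\,\mathrm da=0$. They therefore share the value function

$$J(t,x)=x-\gamma\,\mathbb E\int_t^T\!\!\int_{\mathcal A}(\nu\log\nu)(a|s,x+W_s-W_t)\,\mathrm da\,\mathrm ds.$$

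It is smooth with bounded derivatives, and $\partial_xJ\to1$ as $t\to T$. The two q-functions satisfy $q_2-q_1=\partial_x\log\nu\cdot\partial_xJ\not\equiv0$.

In the second environment, the candidate $(J,q_2)$ gives $\mathrm dM=\partial_xJ\,\mathrm dW$, so $M$ is a martingale. By equality of the laws, $M$ is also a martingale in the observed filtration of the first environment. Replacing $q_2$ by $q_1$ adds to $M$ a continuous process of finite variation, which is nonzero for suitable $(t,x)$. Hence the correct candidate fails the test.

(ii) Keep the same environments. In the first, draw $a_i$ from $\nu(\cdot|s_{i+1},X_{s_i}+W_{s_{i+1}}-W_{s_i})$. Applying the computation in (i) on each interval, we find that $(a_0,\dots,a_{K-1},X)$ has density $\prod_i\nu(a_i|s_{i+1},X_{s_{i+1}})$ in both environments. Condition (5) holds in the second by Lemma 1, and hence also in the first.

(iii) For $\theta=\pm1$, consider

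$$\mathrm dX_s=a_s^+\,(\theta\,\mathrm ds+\mathrm dW^1_s)+\mathrm dW^2_s,$$

and let $\pi$ be uniform. Then $J=x+(\theta/4+\gamma\log2)(T-t)$ and $q=\theta(a^+-1/4)-\gamma\log2$, which depends on $\theta$. The hidden variable $U$ takes values in $(0,1)$. The behavior density equals $U$ on $(0,1]$ and $1-U$ on $[-1,0]$. It remains to choose the joint law of $(U,W)$.

We first construct, for each $c\in(0,1]$, a probability measure $\lambda_c$ on $(0,1)$ with

$$\int u^k\,\lambda_c(\mathrm du)=\frac c{k+1},\qquad k=1,\dots,N. \tag{12}$$

Let $e_0,\dots,e_N$ be an orthonormal basis of the polynomials of degree at most $N$ in $L^2(0,1)$, and put $R(z,u)=\sum_ke_k(z)e_k(u)$. Choose $C\ge1$ with $|R(0,u)-R(z,u)|\le Cz$ on $[0,1]^2$. With $z=c/(2C)$, set

$$\lambda_c(\mathrm du)=(1-c)\,\delta_z(\mathrm du)+\big[c+(1-c)(R(0,u)-R(z,u))\big]\,\mathrm du,$$

where $\delta_z$ is the point mass at $z$. The bracket is at least $c/2$. Every polynomial $P$ of degree at most $N$ satisfies $\int P\,\mathrm d\lambda_c=c\int_0^1P(u)\,\mathrm du+(1-c)P(0)$. So $\lambda_c$ is a probability measure and (12) holds.

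The process $V_s=W^1_s+\theta s$ has density $L_\theta(v)=e^{\theta v_T-T/2}$ with respect to Wiener measure $\mathbb W$. Given $W$, draw $U$ from $\lambda_c$ with

$$c=\frac{(L_1\wedge L_{-1})(V)}{L_\theta(V)}.$$

Then $W^2$ is independent of $(U,V)$. For bounded measurable $G$ and $1\le k\le N$, (12) gives

$$\mathbb E\big[U^kG(V)\big]=\frac1{k+1}\int G\,(L_1\wedge L_{-1})\,\mathrm d\mathbb W, \tag{13}$$

which does not depend on $\theta$.

Now take a grid with $K\le N$ decisions. The path $X$ is a function of the actions, $V$ and $W^2$, and this function is the same for both values of $\theta$. Given $(U,W)$, an action sequence with $j$ positive entries has density $U^j(1-U)^{K-j}$.

If $j\ge1$, this density is a polynomial in $U$ of degree at most $N$ without constant term. By (13), its contribution to the law of the episode does not depend on $\theta$. If $j=0$, then $X$ depends only on $W^2$, which is independent of $U$. The weight $\mathbb E(1-U)^K$ does not depend on $\theta$, by (13) with $G=1$. Hence the two laws agree. ■

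The last example also shows that coverage cannot be weakened to full support of the observed actions. Replace $\lambda_c$ by $c\,\mathrm du+(1-c)\delta_0$. Then (13) holds for every $k\ge1$, so the episodes have the same law on all grids. Yet each action still has a positive density given the observed past.

## 4 Estimation on One Uniform Grid

Our last result uses one grid and finitely many episodes. Assume (H2), and fix $(t,x,a)$, a constant $L\ge1$, and $\eta\in(0,1]$ with $t+\eta<T$. Put $F=e^{-\beta s}f$ and $Z=e^{-\beta s}\sigma^\top\partial_x\hat J$. We impose the following conditions for $s\in[t,t+\eta]$, $|y-x|\le1$ and $a'\in\mathcal A$.

**(a)** At $(s,y,a')$ we have $|b|+|\sigma|\le L$. If $|a'-a|\le1$, then also $|F|+|Z|\le L$ and

$$|(F,Z)(s,y,a')-(F,Z)(t,x,a)|\le L\big(\sqrt{s-t}+|y-x|+|a'-a|\big).$$

**(b)** $\|\alpha_t\|_4\le L$ and $\big\|\sup_{t\le u\le s}|\alpha_u-\alpha_t|\big\|_4\le L\sqrt{s-t}$.

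**(c)** Let $\delta\in(0,1]$ and $s_i\le t+\eta$. Given the earlier actions and the path of $X$ up to $s_i$, the probability of $|a_i-a|<\delta$ is at least $\delta^m/L$ on $\{|X_{s_i}-x|\le1\}$.

For example, (b) holds for large $L$ when the agent knows $W_T$.

Given a number $n$ of episodes, put $\delta=n^{-1/(m+4)}$ and $\varepsilon=\delta^{m+2}$. Start at $(t,x)$ and use the decision times $s_i=t+i\varepsilon$ that precede $T$. Let $\tau$ now be the first $i$ with $|a_i-a|<\delta$, with $s_\tau=s_{\tau+1}=\infty$ if there is none. Let $\rho=\inf\{s\ge t:|X_s-x|\ge1\}\wedge(t+\eta)$. The *first-visit temporal difference* is

$$\Theta=\varepsilon^{-1}\big(M_{s_{\tau+1}\wedge\rho}-M_{s_\tau\wedge\rho}\big).$$

Write $\bar\Theta_n$ for its average over $n$ independent episodes.

**Theorem 4**

*(i) Under (a)–(c), there is $C$, depending only on $L$, $\eta$ and the dimensions, such that*

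$$\mathbb E\big|\bar\Theta_n-F(t,x,a)\big|^2\le C\,n^{-2/(m+4)}.$$

*(ii) Let $\mathcal A=[-1,1]^m$, $a=0$, $\beta=0$, and let $L$ be large enough. There is a candidate for which every estimator of $F(t,x,a)$ has worst-case mean squared error at least $c\,n^{-2/(m+4)}$ over the environments satisfying (a), where $c>0$ does not depend on $n$. This holds even for unconfounded uniform actions, and for any choice of the $n$ initial conditions and grids.*

**Proof**

(i) By Itô's formula, $\mathrm dM=(F+Z\cdot\alpha)\,\mathrm ds+Z\cdot\mathrm d\widetilde W$. Write $\Theta=\Theta'+\Theta''$ for the drift and martingale parts. Since $s_\tau$ is an $\{\mathcal H_s\}$-stopping time, $\mathbb E\Theta''=0$ and $\mathbb E|\Theta''|^2\le L^2/\varepsilon$. Also, $|\Theta'|\le L(1+\alpha^*)$, where $\alpha^*=\sup_{[t,t+\eta]}|\alpha|$. Hence

$$\operatorname{Var}\bar\Theta_n\le \frac C{n\varepsilon}=C\delta^2.$$

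To bound the bias, let $\zeta=(s_{\tau+1}\wedge\rho)-t$. If $\zeta>k\varepsilon$, the first $k$ actions were all at distance at least $\delta$ from $a$, and they were taken while $|X-x|\le1$. By (c), this has probability at most $(1-\delta^m/L)^k$. Since $\varepsilon=\delta^{m+2}$, we get

$$\mathbb P(\zeta\ge j\delta^2)\le e^{1-j/L},\qquad j\ge0.$$

For $u\in[0,\eta]$, define

$$\Gamma(u)=\sqrt u+\sup_{t\le s\le(t+u)\wedge\rho}|X_s-x|+\sup_{t\le s\le t+u}|\alpha_s-\alpha_t|.$$

This process is increasing, and (a) and (b) give $\|\Gamma(u)\|_4\le C\sqrt u$. Splitting according to $j\delta^2\le\zeta<(j+1)\delta^2$ and using the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\,\Gamma(\zeta)^2\le C\sum_{j\ge0}(j+1)\,\delta^2\,\mathbb P(\zeta\ge j\delta^2)^{1/2}\le C\delta^2. \tag{14}$$

Next,

$$\big|\Theta'-F(t,x,a)-Z(t,x,a)\cdot\alpha_t\big|\le C(1+\alpha^*)\big(\Gamma(\zeta)+\delta\big). \tag{15}$$

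On $\{s_{\tau+1}\le\rho\}$, this follows from (a), because $\Theta'$ is then the average of $F+Z\cdot\alpha$ over $[s_\tau,s_{\tau+1}]$. On the complement, $\Gamma(\zeta)\ge\sqrt\eta$, while the left side is at most $2L(1+\alpha^*)$.

Both $W$ and $\widetilde W$ have mean zero, so $\mathbb E\int_t^s\alpha_u\,\mathrm du=0$ for all $s$. With (b), this gives $\mathbb E\alpha_t=0$. Taking expectations in (15) and using (14), we conclude that $|\mathbb E\Theta-F(t,x,a)|\le C\delta$. Together with the variance bound, this proves (i).

(ii) Take $d=1$, $\sigma=1$, $r=0$ and $h(x)=x$. Let the target and behavior policies be uniform. Choose a Lipschitz function $\chi$ supported in the unit ball, with $\chi(0)=1$ and $\int\chi=0$. Compare the drifts

$$b_0=0,\qquad b_1(s,y,a')=\big(\delta-\sqrt{|s-t|}\big)^+\chi(a'/\delta).$$

Both environments have the value function $J(s,y)=y+\gamma m(T-s)\log2$. The candidate $(J,-\gamma m\log2)$ has residual $b_j$ in environment $j$. So (a)–(c) hold with $\alpha=0$ and $L$ depending only on $m$, and the two values of $F(t,x,0)$ differ by $\delta$.

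By Girsanov's theorem, the Kullback–Leibler divergence between the laws of $n$ episodes satisfies

$$\mathrm{KL}\le\frac n2\int_0^T2^{-m}\!\int_{\mathcal A}b_1^2\,\mathrm da'\,\mathrm ds\le Cn\delta^{m+4}=C.$$

Any test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). Hence every estimator has mean squared error at least $e^{-C}\delta^2/16$ in one of the two environments. ■

Part (i) does not use (3). With $\hat J=J$ and $\hat q=0$, it shows that $e^{\beta t}\bar\Theta_n$ estimates $q(t,x,a)$ itself. Under (a)–(c), confounding thus affects only the constant in this pointwise rate.

Finally, we note what has been retained from the Erratum. Candidate value functions are of class $C^{1,2}$, and the initial conditions and grids are deterministic, so they carry no information about the noise. We have not treated the ergodic problem.

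## References

S. Ankirchner, S. Dereich, and P. Imkeller. The Shannon information of filtrations and the additional logarithmic utility of insiders. *Annals of Probability*, 34(2):743–778, 2006.

M. Asero, E. Bandini, A. Cosso, and L. Perelli. Continuous-time q-learning with nonsmooth value functions: a BSDE approach. *arXiv preprint arXiv:2610.20169*, 2026.

V. Chernozhukov, I. Fernández-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 81(2):535–580, 2013.

X. Gao, L. Li, and X. Y. Zhou. Reinforcement learning for jump-diffusions, with financial applications. *arXiv preprint arXiv:2405.16449*, 2024.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

Y. Jia and X. Y. Zhou. q-Learning in continuous time. *Journal of Machine Learning Research*, 24(161):1–61, 2023.

Y. Jia and X. Y. Zhou. Erratum to "q-Learning in Continuous Time".

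C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari. Offline policy evaluation and optimization under confounding. *arXiv preprint arXiv:2211.16583*, 2022.

H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

L. Pennig, S. W. Mogensen, and N. Kilbertus. Instrumental variables in continuous-time stochastic processes. *arXiv preprint arXiv:2611.07674*, 2026.

Z. Ren, X. Wei, X. Yu, and X. Y. Zhou. Continuous-time q-learning for mean-field control with common noise, part II: q-learning algorithms. *arXiv preprint arXiv:2604.27378*, 2026.

C. Shi, J. Zhu, Y. Shen, S. Luo, H. Zhu, and R. Song. Off-policy confidence interval estimation with confounded Markov decision process. *arXiv preprint arXiv:2202.10589*, 2022.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Xu, J. Zhu, C. Shi, S. Luo, and R. Song. An instrumental variable approach to confounded off-policy evaluation. *arXiv preprint arXiv:2212.14468*, 2022.
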